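# Exact Multisine Conditions and Weight-Independent Bounds for Persistency of Excitation with Step and ReLU Activation Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study persistency of excitation for single hidden-layer networks of step or ReLU neurons with distinct activation hyperplanes. The known geometric criterion asks that every hyperplane be crossed, that no crossing be degenerate and, for ReLU, that a rank condition hold in each visited region. It gives no excitation level. For trajectories converging to a sum of sinusoids with rationally independent frequencies, we determine exactly when crossing alone suffices for all networks, and in that case we give a necessary and sufficient test for each network. For a stable, controllable, single-input reference system of order $n$, this happens if and only if there are more than $n/2$ sinusoids, whatever the width. We also prove an explicit Gramian bound for trajectories with bounded velocity and acceleration whose crossings meet quantitative geometric conditions. It follows that, in steady state under at least $n/2+1$ such sinusoids, the Gramian of every width-$N$ network whose hyperplanes are crossed with a fixed margin dominates $cN^{-\kappa}$ times its Gramian over a whole ball of states. The constants and the time window do not depend on the weights, so the hyperplanes may be arbitrarily close together.

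## I. Introduction

An adaptive controller can track its reference and still learn the wrong parameters. Persistency of excitation (PE) is the property that rules this out. For a bounded, regulated regressor $V_t$, the error system

$$\dot{\tilde\theta}_t=-V_tV_t^\top\tilde\theta_t$$

is exponentially stable exactly when $V_t$ is PE [1], [2]. The regressor is generated by the closed loop, so a designer needs to know which reference inputs make it PE.

For linear systems, Boyd and Sastry [3] answered this question by counting spectral lines. Nonlinear counterparts cover strict feedback systems [4], autonomous systems [5] and radial basis functions [6]. For many activation functions, Lamperski [7] showed that almost all hidden-layer parameters give linearly independent neurons, and derived PE conditions from this. Yang, Lopez and Müller [8] design exciting input sequences for a given two-layer ReLU network. Gram matrices of ReLU networks over a whole domain, rather than along a trajectory, are studied in [9].

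The closest work is that of Lekang and Lamperski [10]. Their criterion for step and ReLU networks requires that, in every time window:

- **(L1)** all activation hyperplanes are crossed;
- **(L2)** only nondegenerate borders between activation regions are crossed;
- **(L3)** for ReLU, the trajectory satisfies a rank condition in every region it visits.

Conditions (L2) and (L3) involve the whole hyperplane arrangement and must be checked again for each choice of weights. The argument also gives no lower bound on the Gramian, and without an added uniformity assumption such a bound can fail (Remark 1).

We make three contributions.

1. For trajectories converging to a multisine with rationally independent frequencies, we characterize when (L2) and (L3) can be dropped for every network. In that case we decide PE exactly, including for networks with uncrossed hyperplanes. A stable, controllable, single-input system needs exactly $\lfloor n/2\rfloor+1$ sinusoids.
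2. For general trajectories with bounded velocity and acceleration, we give quantitative crossing conditions that imply an explicit excitation level. Its dependence on the separation of the hyperplanes is of optimal order.
3. For steady-state multisines satisfying two algebraic conditions, we prove a Gramian bound that is polynomial in the width and uniform over all weights whose hyperplanes are crossed with a fixed margin.

Reading a neuron from the jump across its hyperplane is a standard idea; see [10], [11]. Grouping nearly coincident neurons, at one or several scales, was used in learning algorithms by Chen, Klivans and Meka [12] and by Chen et al. [13]. To our knowledge, the exact criterion and the weight-independent bound below are new.

Section II fixes notation and Section III describes the setting. Section IV states the results, Section V applies them to model reference adaptive control (MRAC), and Section VI concludes. Proofs are in the appendices.

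## II. Notation

Vectors are columns, $\|\cdot\|_2$ is the Euclidean norm, $[N]=\{1,\dots,N\}$, and $\preceq$ is the semidefinite order. Time is written as a subscript. The imaginary unit is $\mathrm j$. The torus $\mathbb T^M=(\mathbb R/2\pi\mathbb Z)^M$ carries its normalized Haar measure.

The closed unit ball of $\mathbb R^n$ is $\mathcal B$. For an affine function $q(x)=a^\top x+b$ we put
$$\|q\|=\|a\|_2+|b|=\max_{\mathcal B}|q|.$$
We write $A\lesssim A'$ if $A$ is at most an absolute constant times $A'$.

## III. Setup

### A. Activation Functions

A network of width $N$ consists of affine functions $\ell_i(x)=w_i^\top x+b_i$, with $w_i\ne0$, whose hyperplanes $H_i=\{\ell_i=0\}$ are distinct. Its regressor is
$$\phi(x)=[\sigma(\ell_1(x)),\dots,\sigma(\ell_N(x))]^\top,$$
where $\sigma$ is the step $\sigma_s(y)=\mathbf 1\{y>0\}$ or the ReLU $\sigma_r(y)=\max\{y,0\}$. We take $\|w_i\|_2=1$ and steps of unit height, since other choices only rescale the entries of $\phi$.

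We also use the larger regressor
$$\Phi(x)=[1,\sigma_s(\ell_1(x)),\dots,\sigma_s(\ell_N(x))]^\top\otimes[x^\top,1]^\top .$$
Its entries span both versions of $\phi$. Off the hyperplanes, they also span the derivatives of a ReLU network with respect to all its weights.

### B. Persistency of Excitation

The signal $\phi(x_t)$ is PE if there are $\alpha_1,\alpha_2,T>0$ with
$$\alpha_1I\preceq\int_\tau^{\tau+T}\phi(x_t)\phi(x_t)^\top dt\preceq\alpha_2I\qquad\text{for all }\tau\ge0. \tag{1}$$

**Remark 1.** Positive definiteness on every window does not imply (1). Take $n=N=1$, $\ell_1(x)=x$ and $x_t=\sin t-1+e^{-t}$. Conditions (L1)–(L3) hold on all windows of length $4\pi$. Yet for either activation and any $T$, the integral in (1) tends to zero as $\tau\to\infty$. The theorems of [10] therefore need a uniformity hypothesis. Below it is supplied by recurrence or by quantitative margins.

We will compare a trajectory with sampling from a distribution. A measure $\mu$ on $\mathcal B$ is *$D$-diffuse* if
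$$\mu\{x:|w^\top x+b|\le s\}\le Ds$$
for all unit vectors $w$, all $b$ and all $s>0$. Lebesgue measure on $\mathcal B$ is an example, with $D$ depending only on $n$.

### C. Activation Geometry

The distance between two hyperplanes, and the separation of a network, are
$$d_{ij}=\min\{\|\ell_i-\ell_j\|,\|\ell_i+\ell_j\|\},\qquad \delta=\min\big(\{1\}\cup\{d_{ij}:i\ne j\}\big).$$
The size of an affine function $q$ on $H=\{\ell=0\}$ is measured by
$$\|q\|_H=\min_{\lambda\in\mathbb R}\|q-\lambda\ell\|.$$

### D. Multisine Trajectories

Let $\omega\in(0,\infty)^M$ have rationally independent entries. Given $\bar x\in\mathbb R^n$ and $\xi_1,\dots,\xi_M\in\mathbb C^n$, not all zero, define
$$\gamma(\theta)=\bar x+\sum_{k=1}^M\operatorname{Re}(\xi_kz_k),\qquad z_k=e^{\mathrm j\theta_k},\quad\theta\in\mathbb T^M .$$
We call $\gamma(\omega t)$ a *multisine*. The range of $\ell_i\circ\gamma$ is $[\beta_i-\rho_i,\beta_i+\rho_i]$, where
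$$\beta_i=w_i^\top\bar x+b_i,\qquad\rho_i=\sum_k|w_i^\top\xi_k|.$$
When $\rho_i>0$, neuron $i$ is

- *crossed* if $|\beta_i|<\rho_i$;
- *always on* if $\beta_i\ge\rho_i$;
- *always off* if $\beta_i\le-\rho_i$.

It is crossed *with margin* $\epsilon\in(0,1)$ if $|\beta_i|\le(1-\epsilon)\rho_i$.

For $S\subset[M]$, let $\mathcal W_S=\{w\in\mathbb R^n:w^\top\xi_k=0\text{ for all }k\notin S\}$. The following two conditions do not refer to any network.

- **(R1)** $\mathcal W_\emptyset=\{0\}$, and $\dim\mathcal W_{\{k\}}\le1$ for every $k$.
- **(R2)** No $\mathcal W_{\{k,l\}}$ with $k\ne l$ contains a two-dimensional subspace on which $|w^\top\xi_k|=|w^\top\xi_l|$.

Condition (R1) says that the real and imaginary parts of the $\xi_k$ have rank $n$, and that deleting one frequency lowers this rank by at most one. It implies $\rho_i>0$.

## IV. Theoretical Results

### A. Main Results

**Theorem 1.** *Let $x_t$ be continuous, with $x_t-\gamma(\omega t)\to0$ for a multisine as in Section III-D.*

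*(a) If (R1) holds, then the following are true for every network of every width.*

1. *The step regressor is PE if and only if no neuron is always off and at most one is always on.*
2. *The ReLU regressor is PE if and only if no neuron is always off and the functions $\ell_i$ of the always-on neurons are linearly independent.*
3. *If all neurons are crossed, then $\Phi(x_t)$ is PE.*

*(b) If (R1) fails, there are a step network of width at most $3$ and a ReLU network of width at most $6$ whose neurons are all crossed and whose regressors are not PE.*

*Proof.* See Appendix I-B.

The next theorem assumes no periodicity or recurrence.

**Theorem 2.** *Let $x_t$ be continuously differentiable, with*
$$\|x_t\|_2\le1,\qquad\|\dot x_t\|_2\le1,\qquad\|\dot x_t-\dot x_{t'}\|_2\le|t-t'|. \tag{2}$$
*Let $T\ge2$ and $\eta\in(0,1]$. Suppose that for every $\tau\ge0$, every $i\in[N]$ and every affine function $q$, some $t\in[\tau+1,\tau+T-1]$ satisfies:*

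1. *$x_t\in H_i$ and $|w_i^\top\dot x_t|\ge\eta$;*
2. *$|u(x_t)|\ge\eta\|u\|_{H_i}$ for all $u=\ell_j\pm\ell_k$ with $j,k\in[N]$;*
3. *$|q(x_t)|\ge\eta\|q\|_{H_i}$.*

*Put $\Lambda=c\,(\eta/N)^{67}$, where $c>0$ is an absolute constant. Then, for every $\tau\ge0$ and every $D$-diffuse $\mu$,*
$$\int_\tau^{\tau+T}\Phi(x_t)\Phi(x_t)^\top dt\ \succeq\ \frac{\Lambda}{D}\int_{\mathcal B}\Phi\Phi^\top d\mu, \tag{3}$$
*and the same holds with $\phi$ in place of $\Phi$. Moreover, (1) holds with $\alpha_2=4NT$ and*
$$\alpha_1=\Lambda\delta\ \text{ (step)},\qquad\alpha_1=\Lambda\delta^3\ \text{ (ReLU)}. \tag{4}$$

*Proof.* See Appendix I-C.

These conditions are quantitative counterparts of (L1)–(L3), rather than weakenings of them. They ask for $n$ suitable, well-spread crossings of each hyperplane and place no restriction on the other crossings. Condition 2 scales with the distances between the hyperplanes, so it can persist as they merge. This is what makes the next result possible.

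**Theorem 3.** *Let $x_t=\gamma(\omega t)$ satisfy (R1) and (R2), with the state scaled so that (2) holds. Fix $\epsilon\in(0,1)$ and put $\kappa=67(8M+1)$. There are $c>0$ and window lengths $T_1,T_2,\dots$, depending only on $\gamma,\omega,\epsilon$, with the following property.*

*Every network of width $N$ whose neurons are crossed with margin $\epsilon$ satisfies (3) and (4) with*
$$T=T_N,\qquad\Lambda=cN^{-\kappa}.$$

*If $\omega$ is Diophantine, meaning that $|k^\top\omega|\ge b\|k\|_2^{-p}$ for some $b,p>0$ and all nonzero integer vectors $k$, then $T_N$ can be taken polynomial in $N$.*

*Proof.* See Appendix I-D.

Square roots of distinct primes form a Diophantine vector, because a nonzero algebraic integer has norm of absolute value at least one.

No separation or general position of the hyperplanes is needed in (3). Up to a factor polynomial in $N$, one window excites every parameter direction as strongly as sampling the whole ball.

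Since the bound is uniform in the weights, it also applies when the hidden layer is unknown. If $f_1,f_2$ are outputs of two networks of width at most $N$ with margin $\epsilon$, then
$$\int_{\mathcal B}(f_1-f_2)^2dx\le CN^\kappa\int_\tau^{\tau+T_{2N}}\big(f_1(x_t)-f_2(x_t)\big)^2dt,$$
with $C$ depending only on $\gamma,\omega,\epsilon$. To see this, apply (3) to the union of the two sets of hyperplanes, taking $T_N$ nondecreasing.

**Corollary 1.** *Let $\dot x^r_t=A_rx^r_t+B_rr_t$ be a controllable single-input system of order $n$ with $A_r$ Hurwitz. Let*
$$r_t=\bar r+\sum_{k=1}^M\operatorname{Re}(\hat r_ke^{\mathrm j\omega_kt}),\qquad\hat r_k\ne0, \tag{5}$$
*with positive, rationally independent frequencies. The steady-state response satisfies (R1) if and only if $2M\ge n+1$. It satisfies (R2) whenever $2M\ge n+2$. For $2M=n+1$, it satisfies (R2) after excluding one value of each ratio $|\hat r_k/\hat r_l|$.*

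*Proof.* See Appendix I-E.

Thus $\lfloor n/2\rfloor+1$ sinusoids are necessary and sufficient for crossing alone to imply PE. For almost all amplitudes, the same number gives Theorem 3.

**Remark 2 (sharpness).** In the setting of Theorem 3, fix a window. Choose $\ell$ with margin larger than $\epsilon$ such that the zeros of $\ell(x_t)$ in the window are simple and interior. Almost every bias gives such zeros.

The difference of the steps at $\ell$ and $\ell+\delta$ has squared integral $O(\delta)$. The second difference of the ReLUs at $\ell,\ell+\delta,\ell+2\delta$ has squared integral $O(\delta^3)$. So the powers of $\delta$ in (4) are optimal.

For $n\ge2$, the window in (3) must depend on $N$. Let $y_1,\dots,y_m$, with $m\ge1$, be points of $\{\ell=0\}$ that include all the crossing points. Let $y$ be another point of this hyperplane, interior to $\mathcal B$. Choose affine $q_k$ with $q_k(y_k)=0$ and $q_k(y)=2^k$, and put
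$$f=\sum_{S\subset[m]}(-1)^{|S|}\sigma_s\Big(\ell+h\sum_{k\in S}q_k\Big).$$
At a crossing through $y_k$, the terms $S$ and $S\cup\{k\}$ switch within time $O(h^2)$ of each other. Hence $\int f(x_t)^2dt=O(h^2)$. Near $y$, however, $|f|=1$ on a set of volume of order $h$. Letting $h\to0$ violates (3) at width $2^m$ for any $\Lambda>0$.

We make no claim that the exponents $67$ and $\kappa$ are close to optimal.

### B. Proof Sketch

For Theorem 1, we pass to the torus of phases. Zero sets of two neurons can share a piece of hypersurface only in two explicit situations. Under (R1), neither allows every piece to be shared. Some neuron therefore switches alone, and its coefficient in any linear relation is zero.

For Theorem 2, individual coefficients cannot be controlled uniformly, because hyperplanes may nearly coincide. We instead group the hyperplanes into clusters at every scale and control the total jump across each cluster. These jumps bound the network on all of $\mathcal B$, and each one can be read from a single suitable crossing. Theorem 3 finds such crossings through a Remez inequality on the torus.

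### C. Extension to Other Activation Functions

Suppose $\sigma$ is locally bounded, vanishes on $(-\infty,0]$, and is positive and real-analytic on $(0,\infty)$. In the setting of Theorem 1, if (R1) holds and all neurons are crossed, then $\phi(x_t)$ is again PE. This covers, for example, $\max\{y,0\}^p$ for every $p>0$, and rectified $\tanh$. The proof is in Appendix I-B.

## V. Numerical Example

### A. Setup

We use the MRAC loop of [10], which follows [14], with scalar input and a ReLU regressor:
$$\dot x_t=Ax_t+B\big(u_t+\Theta^\top\phi(x_t)\big),\qquad u_t=K_x^\top x_t+K_rr_t-\widehat\Theta_t^\top\phi(x_t).$$
The gains satisfy $A+BK_x^\top=A_r$ and $BK_r=B_r$. With $e_t=x_t-x_t^r$, the estimate is updated by
$$\dot{\widehat\Theta}_t=\Gamma\phi(x_t)e_t^\top P_xB,$$
where $\Gamma,P_x\succ0$ and $A_r^\top P_x+P_xA_r=-Q_x\prec0$.

### B. Persistency of Excitation

**Corollary 2.** *Let the reference system and input be as in Corollary 1, with $2M\ge n+1$. Then $\widehat\Theta_t\to\Theta$ from every initial condition if and only if no neuron is always off and the always-on functions $\ell_i$ are linearly independent.*

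*Proof.* See Appendix II.

The test uses only the frequency response of the reference system.

### C. Example

The reference system of [10] has transfer function $4(s+2)^{-2}[1,s]^\top$. Drive it with $r_t=a(\sin t+\sin\sqrt2\,t)$, where $a>0$. Then $\beta_i=b_i$ and
$$\frac{\rho_i}{a}=\frac45\sqrt{w_{i,1}^2+w_{i,2}^2}+\frac23\sqrt{w_{i,1}^2+2w_{i,2}^2}.$$
For the four neurons of [10], left unnormalized, this formula gives the following rounded values.

| $i$ | $w_i^\top$ | $b_i$ | $\rho_i/a$ | crossed when $a$ exceeds |
|---|---|---|---|---|
| 1 | $(2,\,1)$ | $1$ | $3.422$ | $0.292$ |
| 2 | $(1,\,-2)$ | $2$ | $3.789$ | $0.528$ |
| 3 | $(1.5,\,-0.5)$ | $2.5$ | $2.370$ | $1.055$ |
| 4 | $(0.5,\,2)$ | $3$ | $3.564$ | $0.842$ |

No neuron is always off. The coefficient matrix of $\ell_2,\ell_3,\ell_4$ has determinant $6.5$, while any four affine functions on $\mathbb R^2$ are dependent.

So the ReLU parameters converge from every initial condition exactly when $a$ exceeds the threshold near $0.292$. The step regressor along the reference is PE exactly when $a$ exceeds the threshold near $0.842$. Condition (L1) by itself would require about $1.055$.

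## VI. Conclusion

For multisines with rationally independent frequencies, condition (R1) decides whether crossing the hyperplanes is enough to excite every step or ReLU network. With (R2) and a fixed crossing margin, the steady-state Gramian also dominates the Gramian over a ball, uniformly in the weights and with polynomial loss in the width. The optimal exponent of the width, and an exact criterion for rationally dependent frequencies, remain open.

## Appendix I: Proofs of Theorems 1–3 and Corollary 1

### A. Proof Methodology and Setup

Off the hyperplanes, every linear combination of the entries of $\Phi$ has the form
$$f=g+\sum_{j=1}^Np_j\operatorname{sgn}(\ell_j), \tag{6}$$
with $g,p_j$ affine. The combination is trivial exactly when $g$ and all $p_j$ are zero. For $f=v^\top\phi$, we have $p_j=v_j/2$ in the step case and $p_j=v_j\ell_j/2$ in the ReLU case.

Call a function $\beta+\sum_k\operatorname{Re}(a_kz_k)$ on $\mathbb T^M$, with $\beta$ real, a *first-order polynomial*. If $q$ is affine, then $q\circ\gamma$ is first-order. Under (R1), the map $q\mapsto q\circ\gamma$ is injective. Put $F_i=\ell_i\circ\gamma$.

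**Lemma 1.** *Let $x_t$ be as in Theorem 1, and suppose no $F_i$ is identically zero. Let $\psi$ be a measurable, locally bounded vector function that is continuous off $\bigcup_iH_i$. Then $\psi(x_t)$ is PE if and only if the entries of $\psi\circ\gamma$ are linearly independent in $L^2(\mathbb T^M)$.*

*Proof.* By Weyl's theorem, averages of a continuous function on $\mathbb T^M$ along $\omega t$, over $[\tau,\tau+T]$, converge to its mean as $T\to\infty$, uniformly in $\tau$.

Take any $\tau_k\ge0$ and $T_k\to\infty$. It follows that the normalized occupation measures of $x_t$ on these windows converge weakly to the image of Haar measure under $\gamma$. This image gives no mass to $H_i$, since $F_i$ is analytic and nonzero.

Hence $T^{-1}\int_\tau^{\tau+T}\psi(x_t)\psi(x_t)^\top dt$ converges, uniformly in $\tau$, to the Gram matrix of $\psi\circ\gamma$. If that matrix is positive definite, PE follows. Conversely, adding (1) over consecutive windows shows that PE makes the limit positive definite. ∎

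Now let $F=\beta+\sum_k\operatorname{Re}(a_kz_k)$ satisfy $|\beta|<\sum_k|a_k|$, and label the frequencies so that $a_1\ne0$. Write $\theta=(\theta_1,\theta')$ and $F=\operatorname{Re}(a_1z_1)+R(\theta')$. Then
$$\min|R|=\max\Big\{0,\ |\beta|-\sum_{k\ge2}|a_k|\Big\}<|a_1|. \tag{7}$$
So the open set $U=\{\theta':|R(\theta')|<|a_1|\}$ is nonempty. When $M=1$, the space of $\theta'$ is a single point.

For $\theta'\in U$, the function $F$ has two zeros $\theta^\pm$ above $\theta'$, given by
$$a_1z_1=-R\pm\mathrm j\sqrt{|a_1|^2-R^2}.$$
Both are *regular*, meaning that $\nabla F\ne0$ there.

Any first-order $Q$ can be written as $\operatorname{Re}((\lambda+\mathrm j\nu)a_1z_1)+R_Q(\theta')$ with $\lambda,\nu$ real. Substitution gives
$$Q(\theta^+)Q(\theta^-)=(R_Q-\lambda R)^2-\nu^2(|a_1|^2-R^2)=:\operatorname{Res}_Q(\theta'). \tag{8}$$
This is a trigonometric polynomial of degree at most two in each variable.

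**Lemma 2.** *Suppose $\operatorname{Res}_Q\equiv0$ and $Q$ is not a real multiple of $F$. Then $\nu\ne0$, and one of the following holds.*

*(i) Both $F$ and $Q$ depend only on $\theta_1$.*

*(ii) For some $k\ne1$, every real combination of $F$ and $Q$ has the form $\operatorname{Re}(az_1+a'z_k)$ with $|a|=|a'|$.*

*If $F=\ell\circ\gamma$ and $Q=q\circ\gamma$ for affine $\ell,q$, then (i) contradicts (R1) and (ii) contradicts (R2).*

*Proof.* If $\nu=0$, then (8) gives $R_Q=\lambda R$, so $Q=\lambda F$. Hence $\nu\ne0$.

By (8), the Laurent polynomial $\Psi=(R_Q-\lambda R)/\nu+\mathrm jR$ has constant modulus $|a_1|$ on the torus. It is therefore a unit of the Laurent polynomial ring, so it is a monomial. Its only possible terms are $1$ and $z_k^{\pm1}$.

If $\Psi$ is constant, (i) holds. Otherwise $\Psi=\zeta z_k^{\pm1}$ with $|\zeta|=|a_1|$. The real and imaginary parts of $\mathrm ja_1z_1+\Psi$ are $(Q-\lambda F)/\nu$ and $F$, which gives (ii).

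Finally, $\nu\ne0$ makes the linear parts of $\ell$ and $q$ linearly independent. They span a two-dimensional subspace of the kind forbidden by (R1) in case (i), and by (R2) in case (ii). ∎

**Lemma 3.** *Assume (R1). In every nonempty finite family of crossed neurons with distinct hyperplanes, some $F_i$ has a regular zero at which no other $F_j$ of the family vanishes.*

*Proof.* Suppose not, and take any member $F$. The product of $\operatorname{Res}_{F_j}$ over the other members vanishes on $U$. By analyticity, one factor vanishes identically. Lemma 2 and (R1) then force case (ii).

Thus every member involves exactly two frequencies, with equal amplitudes and no constant term. If these frequencies are $1$ and $2$, then
$$2F=a_1z_1^{-1}(z_1-\zeta z_2)(z_1-\zeta'z_2^{-1}),\qquad\zeta=-a_2/a_1,\quad\zeta'=-\bar a_2/a_1. \tag{9}$$
The zero set is the union of the translated subtori $\{z_1=\zeta z_2\}$ and $\{z_1z_2=\zeta'\}$. Zeros outside their intersection are regular.

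Two distinct sets of this type meet in a set of smaller dimension, if at all. Since all regular zeros are shared, each of the two subtori must also be a subtorus of another member.

Fix a pair of frequencies that occurs, say $1,2$, and consider the members using it. They have distinct pairs $(\zeta,\zeta')$. Every value of $\zeta$ that occurs is paired with at least two values of $\zeta'$, and conversely. So there are two values of $\zeta$, each paired with two values of $\zeta'$.

By (9), the coefficient vector of a member is a nonzero multiple of $(1,-\zeta)\otimes(1,-\zeta')$. These members therefore span a complex space of dimension four.

They have no constant term, and their weight vectors lie in $\mathcal W_{\{1,2\}}$. By (R1),
$$\dim\mathcal W_{\{1,2\}}\le\dim\mathcal W_{\{1\}}+2\le3.$$
This is a contradiction. ∎

### B. Proof of Theorem 1

*Part (a).* Suppose $f\circ\gamma=0$ almost everywhere, with $f$ as in (6). For an uncrossed neuron, $\operatorname{sgn}F_j$ is constant almost everywhere.

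If some crossed neuron has $p_j\ne0$, apply Lemma 3 to all such neurons. Near the resulting zero of $F_i$, all other terms agree almost everywhere with analytic functions. Hence so does $(p_i\circ\gamma)\operatorname{sgn}F_i$.

On a small ball, that analytic function equals $p_i\circ\gamma$ on one nonempty open set and $-p_i\circ\gamma$ on another. So $p_i\circ\gamma\equiv0$, and (R1) gives $p_i=0$. This is a contradiction.

Therefore crossed neurons take part in no linear relation. If all neurons are crossed, then also $g=0$, and Lemma 1 gives statement 3.

An always-off neuron vanishes on the torus. An always-on step equals $1$ almost everywhere, and an always-on ReLU equals $\ell_i\circ\gamma$. Statements 1 and 2 now follow from Lemma 1 and the injectivity of $q\mapsto q\circ\gamma$.

The same argument proves the extension in Section IV-C. Near the zero supplied by Lemma 3, $\sigma(F_i)$ would agree almost everywhere with an analytic function that vanishes on one open set and is positive on another.

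*Part (b).* Suppose first that $\mathcal W_\emptyset\ne\{0\}$. Some nonconstant affine $q$ then has $q\circ\gamma=0$. If $\ell$ is crossed, then $\ell$ and $\ell+q$ have distinct hyperplanes and identical activations on the torus. Lemma 1 rules out PE.

Otherwise $\mathcal W_\emptyset=\{0\}$ and $\dim\mathcal W_{\{k\}}\ge2$ for some $k$. The map $w\mapsto w^\top\xi_k$ is injective on $\mathcal W_{\{k\}}$, so it is onto $\mathbb C$. There is thus a surjective affine map $\mathbb R^n\to\mathbb R^2$ sending $\gamma(\theta)$ to $(\cos\theta_k,\sin\theta_k)$. It suffices to find dependent, crossed neurons on the unit circle and pull them back.

For steps, take the sides of an inscribed triangle, each oriented to be positive on the arc it cuts off. Exactly one is positive on each open arc. Hence, almost everywhere on the circle,
$$\sigma_s(\ell_1)+\sigma_s(\ell_2)=\sigma_s(-\ell_3).$$

For ReLU, we use a dimension-count form of Maxwell's classical self-stress on four points. Take points $y_1,\dots,y_4$ in cyclic order and the six lines through pairs of them. Orient all six to be negative on the open arc from $y_4$ to $y_1$.

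On the other three arcs, $v^\top\phi$ is given by affine functions $G_1,G_2,G_3$ that depend linearly on $v\in\mathbb R^6$. Continuity gives
$$G_1(y_1)=0,\quad G_2(y_2)=G_1(y_2),\quad G_3(y_3)=G_2(y_3),\quad G_3(y_4)=0.$$
Such triples form a space of dimension $2+2+1=5$. So some $v\ne0$ gives $G_1=G_2=G_3=0$. ∎

### C. Proof of Theorem 2

The hypotheses remain true when $\eta$ is decreased. Replacing $\eta$ by $\eta/N$, we may assume $N\le1/\eta$ and prove the result with $\Lambda=c\eta^{67}$.

Fix a window and a function $f$ as in (6), and put
$$E^2=\int_\tau^{\tau+T}f(x_t)^2dt.$$
We use only times off the hyperplanes when bounding $E$ from below, and $\mu$ gives the hyperplanes no mass. So the values of $f$ on the hyperplanes play no role.

**Elementary estimates.** Each $H_i$ meets $\mathcal B$, so $1\le\|\ell_i\|\le2$. The minimizing $\lambda$ in $\|q\|_{H_i}$ satisfies $|\lambda|\le2\|q\|$. Consequently, for $x\in\mathcal B$,
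$$|q(x)|\le\|q\|_{H_i}+2\|q\|\,|\ell_i(x)|,\qquad\|q\|_{H_j}\le\|q\|_{H_i}+2\|q\|\,d_{ij}. \tag{10}$$
If $\|\ell_k-\lambda\ell_j\|=e$, then $\big|1-|\lambda|\big|\le e$, and so $d_{jk}\le3e$. Thus
$$\|\ell_k\|_{H_j}\ge d_{jk}/3. \tag{11}$$
By (2), the function $t\mapsto q(x_t)$ and its derivative are both $\|q\|$-Lipschitz. Each $\ell_j(x_t)$ and its derivative are $1$-Lipschitz.

**Clusters.** Put $s_0=c_0\eta^{15}$, where $c_0$ is a small absolute constant fixed in Step 4. Until then, implied constants do not depend on $c_0$.

For $0<s\le s_0$, an *$s$-cluster* is a connected component of the graph on $[N]$ with edges $\{j,k\}$ for which $d_{jk}<s$. Members of an $s$-cluster are within $Ns$ of one another, and at distance at least $s$ from all nonmembers.

Replacing $(p_j,\ell_j)$ by $(-p_j,-\ell_j)$ changes neither (6) nor the hypotheses. Choose these signs along a spanning tree of each $s_0$-cluster, so that $\|\ell_j-\ell_k\|<s_0$ on tree edges. Since $Ns_0<1$, we then have $d_{jk}=\|\ell_j-\ell_k\|$ throughout that cluster.

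For a cluster $\mathcal C$, let $P_{\mathcal C}=\sum_{j\in\mathcal C}p_j$. Define the finite number
$$X=\sup\sqrt s\,\big(\|P_{\mathcal C}\|_{H_i}+s\|P_{\mathcal C}\|\big),$$
where the supremum is over $0<s\le s_0$, all $s$-clusters $\mathcal C$, and $i\in\mathcal C$.

Suppose $x\in\mathcal B$ and $\min_j|\ell_j(x)|\ge Ns$. Then $\operatorname{sgn}\ell_j(x)$ is constant on each $s$-cluster. The affine piece $G$ of $f$ at $x$ is therefore $g+\sum_{\mathcal C}\pm P_{\mathcal C}$, and
$$\|G-g\|\le NXs^{-3/2}. \tag{12}$$

**Step 1: the cluster jumps control $f$ on $\mathcal B$.** Increase $s$ from $0$ to $s_0$, keeping one representative for each cluster. Initially the clusters are singletons.

When several $s$-clusters merge just above a value $s$, retain one representative $i'$. For each other merging cluster $\mathcal C$, with representative $i$, replace $P_{\mathcal C}\operatorname{sgn}\ell_i$ by $P_{\mathcal C}\operatorname{sgn}\ell_{i'}$.

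The error of this replacement is supported where $|\ell_i|\le Ns$. By (10), it is at most $4NXs^{-1/2}$ there. Its $L^2(\mu)$ norm is thus at most $4N^{3/2}\sqrt D\,X$.

There are fewer than $N$ replacements. The function that remains is bounded by $\|g\|+NXs_0^{-3/2}$, and $\mu(\mathcal B)\le D$. Since $N\le1/s_0$,
$$\|f\|_{L^2(\mu)}\le\sqrt D\,\big(\|g\|+5NXs_0^{-3/2}\big). \tag{13}$$

**Step 2: the affine part.** Take the time supplied by the hypothesis for $i=1$ and $q=g$, and shift it to $0$. Let $u$ be any nonzero function among $g,\ell_1,\dots,\ell_N$, scaled so that $\|u\|=1$. Conditions 2 and 3 give $|u(x_0)|\ge\eta\|u\|_{H_1}$. On the interval $J=[0,\eta^2/32]$ there are two cases.

- If $\|u\|_{H_1}\ge\eta/16$, then $|u(x_t)|\ge\eta^2/32$ throughout $J$.
- Otherwise $u=u'+\lambda\ell_1$ with $\|u'\|<\eta/16$ and $|\lambda|\ge15/32$. Condition 1 then gives $|\frac d{dt}u(x_t)|\ge\eta/4$ throughout $J$.

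Put $\zeta=\eta^4/1000$. In either case, $\{t\in J:|u(x_t)|<\zeta\}$ has length at most $8\zeta/\eta$. There are at most $N+1\le2/\eta$ such sets, so they do not cover $J$.

Choose $t_1\in J$ outside all of them. For $|t-t_1|\le\zeta/2$, we have
$$|g(x_t)|\ge\zeta\|g\|/2,\qquad\min_j|\ell_j(x_t)|\ge\zeta/2\ge Ns_0 .$$
By (12), $|f(x_t)|\ge\zeta\|g\|/2-NXs_0^{-3/2}$ on this interval of length $\zeta$. Hence
$$\|g\|\lesssim\eta^{-6}E+\eta^{-5}s_0^{-3/2}X. \tag{14}$$

**Step 3: one crossing measures a cluster jump.** Fix $s\le s_0$, an $s$-cluster $\mathcal C$ and $i\in\mathcal C$. Take the time supplied for $i$ and $q=P_{\mathcal C}$, and shift it to $0$. Reversing time if necessary, assume $w_i^\top\dot x_0\ge\eta$. Put
$$L=4s/\eta^2,\qquad h=\eta s/16 .$$
For small $c_0$, we have $L\le\eta/4$ and $Ns\le\eta/24$. In particular, $[-L,L]$ lies in the window.

For $j\in\mathcal C$ and $|t|\le L$,
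$$\tfrac d{dt}\ell_j(x_t)\ge\eta-L-Ns\ge\eta/2 .$$
Also $|\ell_j(x_0)|\le s/\eta$. So $\ell_j(x_t)$ has exactly one zero $t_j$ in $[-L,L]$, and $|t_j|\le L/2$.

Let $j\in\mathcal C$ and $k\notin\mathcal C$. Choose $u=\ell_k\pm\ell_j$ with $\|u\|=d_{jk}\ge s$. By (10) and (11),
$$\|u\|_{H_i}\ge\|u\|/3-2\|u\|d_{ij}\ge\|u\|/4 .$$
Condition 2 therefore gives
$$|\ell_k(x_{t_j})|=|u(x_{t_j})|\ge\|u\|\,(\eta/4-L/2)\ge2h .$$
Thus every neuron outside $\mathcal C$ satisfies $|\ell_k(x_t)|\ge h$ on the set
$$\bigcup_{j\in\mathcal C}[t_j-h,t_j+h]\subset[-L,L].$$

Let $[a,b]$ be a connected component of this set, and put $J_-=[a,a+h/2]$ and $J_+=[b-h/2,b]$. Both intervals are at distance at least $h/2$ from every $t_j$. On them, all $N$ neurons satisfy
$$|\ell_j(x_t)|\ge\eta h/4=\eta^2s/64 .$$
So $f$ is given on $J_\pm$ by affine pieces $G_\pm$. Applying (12) at scale $\eta^3s/64$ yields
$$\|G_\pm\|\lesssim\|g\|+\eta^{-11/2}s^{-3/2}X. \tag{15}$$

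Only members of $\mathcal C$ switch during $[a,b]$, each from negative to positive. Summing over the at most $N$ components gives the identity of affine functions
$$2P_{\mathcal C}=\sum_{[a,b]}(G_+-G_-). \tag{16}$$

On $[-L,L]$, the function $G_\pm(x_t)$ differs from its first-order Taylor polynomial at $0$ by at most $L^2\|G_\pm\|/2$. Any polynomial $l(t)$ of degree at most one satisfies
$$\max_{[-L,L]}|l|\lesssim(L/h)\,h^{-1/2}\,\|l\|_{L^2(J_\pm)}.$$
Since $G_\pm(x_t)=f(x_t)$ on $J_\pm$, we obtain
$$\max_{|t|\le L}|G_\pm(x_t)|\lesssim\frac Lh\big(h^{-1/2}E+L^2\|G_\pm\|\big)\lesssim\eta^{-7/2}s^{-1/2}E+\eta^{-7}s^2\|G_\pm\| .$$
Let $m=\max_{|t|\le L}|P_{\mathcal C}(x_t)|$. Combining the last estimate with (15) and (16) gives
$$m\lesssim\eta^{-9/2}s^{-1/2}E+\eta^{-8}s^2\|g\|+\eta^{-27/2}s^{1/2}X. \tag{17}$$

Write $P_{\mathcal C}=P'+\lambda\ell_i$ with $\|P'\|=\|P_{\mathcal C}\|_{H_i}$. Condition 3 gives $\|P'\|\le m/\eta$. At time $L$ we have $\ell_i(x_L)\ge2s/\eta$, so
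$$2s|\lambda|/\eta\le m+\|P'\|\le2m/\eta .$$
It follows that $\|P_{\mathcal C}\|_{H_i}+s\|P_{\mathcal C}\|\le4m/\eta$. Multiply by $\sqrt s$, use (17), and take the supremum:
$$X\lesssim\eta^{-11/2}E+\eta^{-9}s_0^{5/2}\|g\|+\eta^{-29/2}s_0X. \tag{18}$$

**Step 4: conclusion.** Substituting (14) and $s_0=c_0\eta^{15}$ into (18) gives
$$X\lesssim\eta^{-6}E+c_0X.$$
Fix $c_0$ small enough to absorb the last term. Then $X\lesssim\eta^{-6}E$, and (14) gives $\|g\|\lesssim\eta^{-67/2}E$. By (13),
$$\int f^2d\mu\lesssim D\eta^{-67}E^2 .$$
This proves (3), and also its version for $\phi$.

For (4), let $f=v^\top\phi$ and take $s=s_0\delta$. Every $s$-cluster is a singleton.

- For steps, $\|p_i\|_{H_i}=|v_i|/2$ because $|b_i|\le1$. So $sv_i^2\le4X^2$.
- For ReLU, $\|p_i\|\ge|v_i|/2$. So $s^3v_i^2\le4X^2$.

Summing over $i$ bounds $\delta\|v\|_2^2$ in the step case, and $\delta^3\|v\|_2^2$ in the ReLU case, by an absolute constant times $\eta^{-58}E^2$. This gives (4). The upper bound follows from $\|\phi(x_t)\|_2^2\le4N$. ∎

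### D. Proof of Theorem 3

Here $c$ and $C$ denote positive constants depending only on $\gamma,\omega,\epsilon$. We verify the hypotheses of Theorem 2 with $\eta=cN^{-8M}$.

**A Remez inequality.** Let $p$ be a trigonometric polynomial of degree at most two in each of $d$ variables. If $\mathcal E\subset\mathbb T^d$ has measure at least $e>0$, then
$$\max|p|\le(C_d/e)^{4d}\sup_{\mathcal E}|p|. \tag{19}$$

For $d=1$, choose five points of $\mathcal E$ whose mutual distances are at least a constant times $e$. Then apply Lagrange interpolation to the quartic $z^2p$.

For larger $d$, the fibers in the first variable on which $\mathcal E$ has measure at least $e/2$ form a set of measure at least $e/2$. Apply the one-variable bound on those fibers, and induction in the remaining variables. The case $d=0$ is trivial.

**The resultants are uniformly nonzero.** The normalized functions $\ell$ with margin $\epsilon$ form a compact set. Fix one, let $H=\{\ell=0\}$ and $F=\ell\circ\gamma$, and label the frequencies so that $|a_1|$ is largest. By (R1), $|a_1|\ge c$.

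By (7), $\min|R|\le(1-\epsilon)|a_1|$. Since $R$ is $C$-Lipschitz, $U$ has measure at least $c$.

Conditions 2 and 3 of Theorem 2 involve, up to sign, at most $N^2+1$ nonzero affine functions $u$. Discard those with $\|u\|_H=0$. For each remaining one, subtract a multiple of $\ell$ and rescale so that $\|u\|=\|u\|_H=1$. This does not change the required inequality on $H$.

By (R1), $Q=u\circ\gamma$ is not a multiple of $F$. Lemma 2, with (R1) and (R2), gives $\operatorname{Res}_Q\not\equiv0$.

Add to the list the derivative along the flow,
$$\dot F=\omega^\top\nabla F=\sum_k\operatorname{Re}(\mathrm j\omega_ka_kz_k).$$
It has $\nu=\omega_1\ne0$, so it is not a multiple of $F$. Its resultant is also nonzero, as neither case of Lemma 2 can occur:

- In case (i), (8) would equal $-\omega_1^2(|a_1|^2-\beta^2)$, which is nonzero.
- In case (ii), both $|a_1|=|a_k|$ and $\omega_1|a_1|=\omega_k|a_k|$ would hold, although $\omega_1\ne\omega_k$.

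For each of the finitely many labelings, the admissible pairs $(\ell,u)$ form a compact set, and (8) depends continuously on them. Hence every $Q$ in the list satisfies
$$\max|\operatorname{Res}_Q|\ge c,$$
uniformly over all networks with margin $\epsilon$. Each such $Q$ is also bounded by $C$ and is $C$-Lipschitz.

**A good phase.** Apply (19) with $d=M-1$ and $e=|U|/(2N^2+4)$, where $|U|$ is the measure of $U$. Each set $\{|\operatorname{Res}_Q|<cN^{-8M}\}$ then has measure less than $e$. There are at most $N^2+2$ of them, so some $\theta'\in U$ avoids them all.

By (8), the corresponding zero $\theta^*=\theta^+$ of $F$ satisfies
$$|Q(\theta^*)|\ge2\eta\quad\text{for every }Q\text{ in the list},\qquad\eta=cN^{-8M}.$$

**A good time.** Choose $c_1\in(0,1)$ so that every $|Q(\omega t)|\ge\eta$ whenever $\omega t_1$ is within $c_1\eta$ of $\theta^*$ and $|t-t_1|\le c_1\eta$. Put $\varrho=c_2\eta^2$, with $c_2$ sufficiently small.

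If $\omega t_1$ is within $\varrho$ of $\theta^*$, then $|F(\omega t_1)|\le C\varrho$. Also $|\dot F(\omega t)|\ge\eta$ for $|t-t_1|\le c_1\eta$. Hence $F(\omega t)$ has a zero with
$$|t-t_1|\le C\varrho/\eta\le c_1\eta .$$
This time satisfies conditions 1–3 of Theorem 2.

By Kronecker's theorem, the flow $\omega t$ is dense in $\mathbb T^M$. By translation invariance, there is $T'$, depending only on $\omega$ and $\varrho$, such that every orbit segment of length $T'$ is $\varrho$-dense. Take $T_N=T'+4$. Theorem 2 now gives the result with $\kappa=67(8M+1)$.

Finally, suppose $\omega$ is Diophantine. Take a smooth nonnegative bump $\psi$ of mean one, supported within $\varrho$ of $\theta^*$ and obtained by rescaling a fixed bump. Its Fourier coefficients satisfy
$$|\hat\psi(k)|\le C(1+\varrho\|k\|_2)^{-M-p-1}.$$
Its average along any orbit segment of length $T'$ differs from one by at most
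$$\sum_{k\ne0}\frac{2|\hat\psi(k)|}{T'|k^\top\omega|}\le\frac{C\varrho^{-M-p}}{T'} .$$
So $T'=2C\varrho^{-M-p}$ suffices, and this is polynomial in $N$. ∎

### E. Proof of Corollary 1

The steady-state coefficients are $\xi_k=\hat r_k(\mathrm j\omega_kI-A_r)^{-1}B_r$. Write
$$w^\top(sI-A_r)^{-1}B_r=\frac{p_w(s)}{\det(sI-A_r)}.$$
By controllability, $w\mapsto p_w$ is an isomorphism onto the real polynomials of degree less than $n$.

A vector $w$ lies in $\mathcal W_S$ exactly when $\prod_{k\notin S}(s^2+\omega_k^2)$ divides $p_w$. Thus
$$\dim\mathcal W_S=\max\{0,\ n-2(M-|S|)\},$$
and (R1) is equivalent to $2M\ge n+1$.

For $w\in\mathcal W_{\{1,2\}}$, write $p_w=\pi\prod_{k\ge3}(s^2+\omega_k^2)$, where $\deg\pi\le n+3-2M$. Then
$$|w^\top\xi_k|=h_k|\pi(\mathrm j\omega_k)|,\qquad k=1,2,$$
where $h_k>0$ is a fixed multiple of $|\hat r_k|$.

If $2M\ge n+2$, a two-dimensional subspace would have to contain $\pi=1$ and $\pi=s$. Equal amplitudes would give $h_1=h_2$ and $h_1\omega_1=h_2\omega_2$, which is impossible.

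If $2M=n+1$, write $\pi=\pi_0+\pi_1s+\pi_2s^2$. The difference of the squared amplitudes is
$$h_1^2(\pi_0-\omega_1^2\pi_2)^2-h_2^2(\pi_0-\omega_2^2\pi_2)^2+(h_1^2\omega_1^2-h_2^2\omega_2^2)\pi_1^2 .$$
Unless $h_1\omega_1=h_2\omega_2$, this is a nondegenerate quadratic form on $\mathbb R^3$. Such a form cannot vanish on a two-dimensional subspace. The same argument applies to every pair of frequencies. ∎

## Appendix II: Proof of Corollary 2

Put $\widetilde\Theta_t=\widehat\Theta_t-\Theta$. The tracking error obeys
$$\dot e_t=A_re_t-B\widetilde\Theta_t^\top\phi(x_t).$$
As in [14], the function $e_t^\top P_xe_t+\widetilde\Theta_t^\top\Gamma^{-1}\widetilde\Theta_t$ has derivative $-e_t^\top Q_xe_t$. The vector field is locally Lipschitz, so solutions are unique, global and bounded. Barbalat's lemma gives $e_t\to0$.

Consequently $x_t-\gamma(\omega t)\to0$ and $\dot{\widetilde\Theta}_t\to0$. Since $\phi$ is Lipschitz and all derivatives in the loop are bounded, $\dot e_t$ is uniformly continuous. A second use of Barbalat's lemma gives $\dot e_t\to0$. As $B\ne0$, it follows that $\widetilde\Theta_t^\top\phi(x_t)\to0$.

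Suppose the stated test holds. By Theorem 1 and Corollary 1, $\phi(x_t)$ satisfies (1). The variation of $\widetilde\Theta_t$ over $[\tau,\tau+T]$ tends to zero as $\tau\to\infty$. Therefore
$$\alpha_1\|\widetilde\Theta_\tau\|_2^2\le\int_\tau^{\tau+T}\big(\widetilde\Theta_\tau^\top\phi(x_t)\big)^2dt\longrightarrow0 .$$

Suppose the test fails. Then some $v\ne0$ satisfies $v^\top\phi(\gamma(\theta))=0$ for all $\theta$. The initial condition $x_0=x_0^r=\gamma(0)$, $\widetilde\Theta_0=v$ gives $e_t\equiv0$ and $\widetilde\Theta_t\equiv v$. The estimate does not converge to $\Theta$. ∎
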